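# On the Bandwidth Threshold of the Subspace Constrained Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subspace constrained mean shift (SCMS) algorithm moves data points toward the ridges of a kernel density estimate, and its bandwidth is often set by a rule designed for density estimation. This paper determines when the algorithm reaches the ridges of the underlying density. We consider $n$ samples from a smooth positive density on $\mathbb R^D$, bandwidths $h\to0$ with $nh^{D+2}/\log n\to\infty$, and starting points that do not satisfy the ridge equation. For a smooth compactly supported kernel and $nh^{D+4}/\log n\to0$, the algorithm for curves freezes: however long it runs, its displacement tends to zero in probability. The same holds for surfaces under any fixed stopping tolerance. This range contains Silverman's rule. When $nh^{D+4}$ is proportional to $\log n$, and under nondegeneracy conditions, the iterates follow the population trajectory and halt at an explicit point short of the ridge. For these kernels and for the Gaussian kernel, and for densities with a nondegenerate ridge point, the algorithm is consistent if and only if $nh^{D+4}/\log n\to\infty$.

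*Keywords:* Subspace constrained mean shift, principal curves, density ridges, bandwidth selection, consistency, random environment.

## 1. Introduction

Multivariate data often consist of noisy observations of a curve or surface. Principal curves were introduced by Hastie and Stuetzle [1] to summarize such data, and several alternative definitions followed; see, e.g., [2]. Ozertem and Erdogmus [3] identified principal curves and surfaces with ridges of the probability density function (pdf). Their subspace constrained mean shift (SCMS) algorithm searches for ridges by projecting the mean shift vector [4] onto an eigenspace computed from a kernel density estimate.

Aliyari Ghassabeh, Linder and Takahara [5] proved that the estimated pdf is nondecreasing along the SCMS sequence and that two stopping rules terminate. Genovese *et al.* [6] obtained rates of convergence for the ridges of the estimate, and Zhang and Chen [7] proved local linear convergence of the iteration. Qiao and Polonik [8] showed that SCMS can miss parts of a ridge. Recently, Qiao [9] identified the stable part that it does recover, assuming that the bandwidth satisfies $nh^{D+8}/\log n\to\infty$.

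The automatic rules of density estimation produce smaller bandwidths, of order $n^{-1/(D+4)}$ [10], and such rules are used with SCMS in applications [11]. Whether they suit the algorithm was left open in [5]. It is well known that derivatives require more smoothing than the pdf itself [12], and that spurious modes persist at this order [13]. These facts do not determine the output of SCMS. An iterative method can tolerate noisy search directions, and every SCMS step goes uphill. Moreover, once $nh^{D+4}\to\infty$, the estimated Hessian is accurate on all but a vanishing fraction of any bounded region. The question is whether a run meets the exceptional places, and whether it can leave them.

The purpose of this paper is to answer that question for bandwidths with $nh^{D+2}/\log n\to\infty$, the usual condition for uniform consistency of the gradient.

For smooth compactly supported kernels, we show that SCMS for curves asymptotically returns its starting point when $nh^{D+4}=o(\log n)$. The same is true for surfaces if a stopping rule is used or if $nh^{D+4}\to\infty$ (Theorem 1). At the critical order we compute where the algorithm halts, including the constant, under nondegeneracy conditions (Theorem 2).

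For the Gaussian kernel we prove weaker forms of freezing (Theorem 3). They suffice to show that, if the ridge has a nondegenerate point, $nh^{D+4}/\log n\to\infty$ is necessary and sufficient for consistency with either type of kernel.

## 2. Ridges and the SCMS Algorithm

Let $1\le d<D$, and let $f$ be a positive $C^3$ pdf on $\mathbb R^D$ that vanishes at infinity.

For a symmetric matrix $B$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, call an orthogonal projection *admissible* if its range is spanned by orthonormal eigenvectors for $\lambda_{d+1},\dots,\lambda_D$. It is unique if $B$ has a *gap*, that is, if $\lambda_d>\lambda_{d+1}$. Let $P(B)$ be an admissible projection, with ties broken by a fixed measurable rule. Put

$$A(x)=\nabla^2f(x)-q\,\frac{\nabla f(x)\nabla f(x)^T}{f(x)},\qquad q\in\{0,1\}.$$

The choice $q=1$ gives the original algorithm [3], and $q=0$ gives the Hessian variant of [5]. Our results hold for both.

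**Definition 1.** *Let $\mathcal S(g)$ be the set of symmetric matrices having an admissible projection that annihilates the vector $g$. The ridge set of $f$ is*
$$\mathcal R=\{x: A(x)\in\mathcal S(\nabla f(x))\}.$$

The set $\mathcal R$ is closed and contains all stationary points. The usual definition of a ridge also requires $\lambda_{d+1}<0$. Omitting this requirement only strengthens our statements that the algorithm fails to reach $\mathcal R$.

Let $X_1,\dots,X_n$ be independent with pdf $f$, and let

$$\hat f(y)=\frac1{nh^D}\sum_{i=1}^nK\Big(\frac{y-X_i}h\Big),$$

where $K(z)=k(\|z\|^2)$ is a pdf. We call $K$ a *compact kernel* if $k$ is infinitely differentiable, nonincreasing, and zero on $[1,\infty)$. Up to scale, this includes a Gaussian smoothly truncated at any fixed radius. We also consider the Gaussian kernel, for which $k(t)$ is proportional to $e^{-t/2}$.

Let $\hat w$ be defined like $\hat f$ with $-2k'$ in place of $k$, and let $\hat A$ be defined like $A$ with $\hat f$ in place of $f$. The mean shift vector is $h^2\nabla\hat f/\hat w$, and the SCMS run from $y_0=x$ is

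$$y_{j+1}=y_j+\frac{h^2}{\hat w(y_j)}\,P(\hat A(y_j))\nabla\hat f(y_j). \tag{1}$$

The step is zero if $\hat w(y_j)=0$. Following [5], the run stops when $\|P(\hat A(y_j))\nabla\hat f(y_j)\|<\epsilon$, where the tolerance $\epsilon\ge0$ does not depend on $n$. For $\epsilon=0$ it never stops.

Unless stated otherwise, $h=h_n$ is deterministic. We assume throughout that

$$h\to0,\qquad nh^{D+2}/\log n\to\infty, \tag{2}$$

and we write $N=nh^{D+4}$. The variance of the estimated Hessian has order $1/N$.

## 3. Bandwidths from Density Estimation

Our first result shows that below the critical order the algorithm does not move. All proofs are given in the Appendix.

**Theorem 1.** *Let $K$ be a compact kernel, let $N/\log n\to0$, and let $x\notin\mathcal R$. Assume that $d=1$, or that $N\to\infty$, or that $\epsilon>0$. Then for some constant $C$,*
$$\sup_j\|y_j-x\|=O_P(he^{CN}).$$
*In particular, the supremum tends to zero in probability, and it is $O_P(h)$ if $N$ is bounded.*

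In practice one run is started from each data point. By a *normal reference rule* we mean a bandwidth $s(\hat\Sigma)n^{-1/(D+4)}$, where $s$ is a positive continuous function of the sample covariance matrix. Silverman's multivariate rule [10] has this form.

**Corollary 1.** *Let $K$ be a compact kernel, let $\mathcal R$ have Lebesgue measure zero, and let $d=1$ or $\epsilon>0$. Suppose that either $h$ is deterministic and of order $n^{-1/(D+4)}$, or $h$ is given by a normal reference rule and $E\|X_1\|^4<\infty$. Then for every $\delta>0$, the fraction of data points that SCMS ever moves by more than $\delta$ tends to zero in probability.*

*Remarks.*

(a) Under the conditions of Corollary 1, the empirical distribution of the outputs has the same limit as that of the inputs. Asymptotically, no noise is removed and the dimension is not reduced.

(b) The failure is caused by the projection. Under (2), Gronwall's inequality shows that the unconstrained mean shift follows the gradient lines of $f$ over distances of order one.

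(c) Lowering the tolerance does not help. The proof confines the run in a spurious attracting region, and for curves it applies with $\epsilon=0$.

## 4. The Critical Bandwidth

Let $r_K=\int(\partial_1\partial_2K)^2$, and let $\operatorname{dist}_F$ denote distance in the Frobenius norm. Define

$$I(x)=\frac{\operatorname{dist}_F\big(A(x),\mathcal S(\nabla f(x))\big)^2}{4r_Kf(x)},\qquad J(x)=\frac{\big(\lambda_d(A(x))-\lambda_{d+1}(A(x))\big)^2}{8r_Kf(x)}. \tag{3}$$

The function $I$ vanishes exactly on $\mathcal R$ and is continuous where $\nabla f\ne0$.

Informally, sampling error creates a fixed point of (1) in a given cell of side $h$ with probability about $e^{-NI}$, and closes the gap there with probability about $e^{-NJ}$. A run of length one meets about $1/h$ cells. The next theorem shows that comparing $e^{-NI}$ with $h$ gives the exact answer.

**Theorem 2.** *Let $K$ be a compact kernel, let $\epsilon=0$, and let $N/\log(1/h)\to\kappa\in(0,\infty)$. Let $x\notin\mathcal R$ satisfy $J(x)>0$. Let $\gamma$ be the solution, in the open set $\{J>0\}$, of*
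$$\dot\gamma=P(A(\gamma))\nabla f(\gamma),\qquad\gamma(0)=x.$$
*Put $t_*=\inf\{t\ge0:\kappa I(\gamma(t))<1\}$. Assume that $t_*$ is finite, that $\kappa I(\gamma(t))>1$ for $0\le t<t_*$, and that $I<J$ at $\gamma(t_*)$. Then, in probability as $n\to\infty$,*
$$\sup_j\operatorname{dist}\big(y_j,\gamma([0,t_*])\big)\to0,\qquad\limsup_{j\to\infty}\|y_j-\gamma(t_*)\|\to0.$$

*Remarks.*

(a) Suppose that $\gamma$ converges to a point of $\mathcal R$ with a gap and a nonzero gradient. Then the assumptions hold for all large $\kappa$ outside a countable set. Indeed, the first times at which $I\circ\gamma$ reaches a level and falls below it differ for only countably many levels.

(b) Near such a ridge point, the band $\{\kappa I<1\}$ takes the place of the ridge. Points that start in the band but off $\mathcal R$ stay where they are. Points arriving from outside collect on its boundary.

(c) In the plane, let $\vartheta<\pi/4$ be the angle between $\nabla f$ and the leading eigendirection of $A$. Then $I=J\sin^22\vartheta$, so an arriving run halts where
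$$(\lambda_1-\lambda_2)\sin2\vartheta=\sqrt{8r_Kf/\kappa}.$$

## 5. The Gaussian Kernel and Consistency

With the Gaussian kernel every step depends on the whole sample, so the part of the sample ahead of the run is not independent of its past. We can still prove the following.

**Theorem 3.** *Let $x\notin\mathcal R$.*

(i) *If $K$ is Gaussian or compact and $N$ is bounded, then for every $\epsilon\ge0$,*
$$\liminf_{n\to\infty}\Pr\Big(\sup_j\|y_j-x\|\le h\Big)>0.$$

(ii) *Let $K$ be Gaussian, $\epsilon>0$, $N\to\infty$, and $N/\log(1/h)\to\kappa\in[0,\infty)$. If $\kappa I(x)<1$ and $D\,I(x)<J(x)$, then $\sup_j\|y_j-x\|\to0$ in probability.*

Call the algorithm *consistent* if the following holds for every $x$ and $\delta>0$: for all sufficiently small $\epsilon>0$, the run from $x$ stops within $\delta$ of $\mathcal R$ with probability tending to one.

Call a point of $\mathcal R$ *nondegenerate* if it is not interior to $\mathcal R$, the gradient there is nonzero, and $A$ has a gap there.

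**Corollary 2.** *Let $K$ be Gaussian or compact, assume (2), and suppose that $\mathcal R$ has a nondegenerate point. Then SCMS is consistent if and only if $nh^{D+4}/\log n\to\infty$.*

Sufficiency is a standard consequence of the uniform convergence of the estimated Hessian. The new assertion is necessity.

## 6. Discussion

The SCMS algorithm requires a bandwidth of larger order than $(\log n/n)^{1/(D+4)}$, and bandwidths tuned for density estimation fall on the wrong side of this threshold. The results are asymptotic. For moderate $n$, a displacement of several bandwidths may be enough to reach the ridge.

Three cases remain open:

- For the untruncated Gaussian kernel and bounded $N$, we have shown freezing only with probability bounded away from zero. We have also not extended Theorem 2 to this kernel.
- For compact kernels with $d\ge2$, bounded $N$ and $\epsilon=0$, we likewise have only Theorem 3(i).
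- We have not treated cross-validated bandwidths computed from the same sample.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line.

### A.1. Rescaling and the sampling noise

Fix $x$. Take a closed ball $U_0$ with $f<f(x)/2$ outside its interior, and a larger concentric ball $U$. By Bernstein's inequality and a grid argument, there is an event $\mathcal G$ of probability tending to one on which

$$\sup_U\|\nabla^l(\hat f-E\hat f)\|\le C\Big(\frac{\log n}{nh^{D+2l}}\Big)^{1/2},\qquad0\le l\le3, \tag{4}$$

and on which $\hat w$ converges uniformly on $U$ to a positive multiple of $f$.

Put $z=(y-x)/h$, $a=\min(1,\sqrt N)$ and $\bar N=\max(1,N)$. Define the *height* $\theta(z)=\hat f(x+hz)/h$, and let

$$G=\nabla\theta,\qquad M(z)=a\hat A(x+hz),\qquad F(z)=P(\hat A(x+hz))G(z).$$

Then (1) becomes $z_{j+1}=z_j+\tau_jF(z_j)$. On $\mathcal G$ the step sizes $\tau_j$ have order $h$, and $\nabla G=o(1)$ by (2). Taylor's formula therefore gives the following form of the ascent inequality of [5]:

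$$\theta(z_{j+1})-\theta(z_j)\ge\tfrac12\tau_j\|F(z_j)\|^2=\tfrac12\|F(z_j)\|\,\|z_{j+1}-z_j\|. \tag{5}$$

In particular, on $\mathcal G$ the run stays in $U_0$, and it terminates if $\epsilon>0$. Data outside $U$ contribute nothing on $U_0$ for a compact kernel, and $O(e^{-c/h^2})$ for the Gaussian kernel.

Let $p=\int_Uf<1$. The likelihood ratio of the binomial law with parameters $n,p$ to the Poisson law with mean $np$ is at most $C(1-p)^{-1/2}$. To bound from above the probability of an event determined by the data in $U$, we may therefore replace the sample by a Poisson process of intensity $nf$. We do so, except in the proof of Theorem 3(i).

Tile the $z$-space by unit cubes $Q$ with centers $z_Q$, and keep those with $x+hQ\subset U$. Writing $\xi_i=(X_i-x)/h$, define the independent random fields

$$Z_Q(z)=\frac a{nh^{D+2}}\Big(\sum_{\xi_i\in Q}K(z-\xi_i)-E\sum_{\xi_i\in Q}K(z-\xi_i)\Big),\qquad Z=\sum_QZ_Q.$$

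On $\mathcal G$, uniformly for $x+hz\in U_0$,

$$G(z)=\nabla f(x+hz)+o(1),\qquad M(z)=aA(x+hz)+\nabla^2Z(z)+o(1). \tag{6}$$

The first derivatives in $z$ of both error terms are also $o(1)$.

We measure $Z_Q$ in the Hilbert norm

$$\|u\|_Q^2=\sum_{|\alpha|\le D+4}\int|\partial^\alpha u|^2e^{\|z-z_Q\|^2/2}\,dz.$$

By the Sobolev inequality,

$$|\partial^\alpha u(z)|\le C\|u\|_Q\,e^{-\|z-z_Q\|^2/5},\qquad|\alpha|\le4. \tag{7}$$

Given $\eta>0$, say that $Q$ *matches* a function $\phi$ if $\|Z_Q-K*(\phi1_Q)\|_Q\le\eta$. Say that $Q$ is *quiet* if it matches zero.

The partial derivatives of $K$ are linearly independent, as one sees by taking Fourier transforms. Radial symmetry and Plancherel's identity give

$$\int\partial_{ij}K\,\partial_{lm}K=r_K(\delta_{ij}\delta_{lm}+\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl}).$$

Consequently, for a symmetric matrix $H$,

$$\|H\|_*^2:=\min\Big\{\int\phi^2:\int\phi\,\nabla^2K=H\Big\}=\frac1{2r_K}\Big(\operatorname{tr}H^2-\frac{(\operatorname{tr}H)^2}{D+2}\Big).$$

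Both $\mathcal S(g)$ and the set of matrices without a gap are invariant under adding scalar matrices. Hence $2fI$ is the squared $*$-distance from $A$ to $\mathcal S(\nabla f)$. By the Hoffman–Wielandt inequality, $2fJ$ is the squared $*$-distance from $A$ to the matrices without a gap.

**Lemma 1.** *The following hold for both types of kernel. In (ii) and (iii), $\eta$ is fixed and the bounds are uniform over $|\phi|\le C$.*

(i) *$\Pr(\|Z_Q\|_Q>u)\le2\exp(-c\bar N\min(u,u^2))$.*

(ii) *If $N$ has a finite limit, then $Z$ converges in law, in $C^3$ on bounded sets, to a positive multiple of $K*W$, where $W$ is white noise. For cubes with $hz_Q\to0$, the probability that $Q$ matches $\phi$ is bounded away from zero.*

(iii) *If $N\to\infty$, then uniformly in $Q$, the probability that $Q$ matches $\phi$ is at least*
$$\exp\Big(-N\int_Q\frac{\phi(z)^2}{2f(x+hz)}\,dz-o(N)\Big).$$

(iv) *If $N\to\infty$ and $b>0$, then uniformly in $Q$,*
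$$\Pr\Big(\sup_{z\in Q}\frac{\|\nabla^2Z(z)\|_*^2}{2f(x+hz)}\ge b\Big)\le e^{-Nb+o(N)}.$$

*Proof.* We have $E\|Z_Q\|_Q^2\le C/\bar N$. One data point contributes at most $Ca/(nh^{D+2})=o(1/\bar N)$ in norm. Part (i) is thus Bernstein's inequality in Hilbert space [14].

The convergence in (ii) is the Lindeberg central limit theorem in a Sobolev space. It holds for each $Z_Q$ as well, and also for a sample of fixed size. The support of the Gaussian limit of $Z_Q$ contains all functions $K*(\phi1_Q)$. Those with $|\phi|\le C$ form a relatively compact set, so the portmanteau theorem gives a uniform lower bound.

For (iii), change the intensity of the $\xi_i$ on $Q$ from $nh^Df$ to $nh^D(f+h^2\phi)$. This shifts the mean of $Z_Q$ to $K*(\phi1_Q)$, and the variance remains $O(1/N)$. Under the new law a match therefore has probability $p'\to1$. The relative entropy of the new law is $\mathcal H=N\int_Q\phi^2/(2f)+o(N)$. The original probability is at least $\exp(-(\mathcal H+\log2)/p')$.

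For (iv), note that $\|H\|_*$ is the maximum of $\operatorname{tr}(BH)$ over symmetric $B$ with $\int(\operatorname{tr}B\nabla^2K)^2=1$. For such $B$, the variable $\operatorname{tr}(B\nabla^2Z(z))$ has variance at most $(f(x+hz)+o(1))/N$ and jumps $O(h^2/N)$. Bernstein's inequality gives the stated exponent for each pair $(z,B)$. By (i) and (7), the second and third derivatives of $Z$ on $Q$ are bounded by a large constant outside an event of probability at most $e^{-Nb}$. Now use a finite net of pairs $(z,B)$, and let its mesh tend to zero after $n\to\infty$. □

We use two further elementary facts. The first concerns exploration. Suppose that cubes are inspected successively, and that each choice depends only on the data already seen. Then, given what has been seen, the uninspected cubes remain independent with their original laws.

The second is a counting argument from percolation [15]. Call two cubes adjacent if their closures meet.

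**Lemma 2.** *Suppose that each cube is marked with probability at most $p$, according to the data within a fixed distance of it. Let $\beta>0$. The probability that some connected set of $m$ cubes containing the origin has at least $\beta m$ marked cubes is at most $(Cp^{c\beta})^m$.*

*Proof.* There are at most $C^m$ choices of the connected set and of a subset of it. Any $\beta m$ cubes include at least $c\beta m$ whose marks are independent. □

### A.2. Traps

Fix $g\ne0$. Suppose that $B\in\mathcal S(g)$ has a gap, with orthonormal eigenvectors $v_i$. The derivative of $P(\cdot)g$ at $B$ is

$$\Lambda H=\sum_{i>d}\sum_{l\le d}\frac{(v_i^THv_l)(v_l^Tg)}{\lambda_i-\lambda_l}\,v_i.$$

Choose $l\le d$ with $v_l^Tg\ne0$, and let

$$\psi(z)=\sum_{i>d}\frac{\lambda_l-\lambda_i}{2v_l^Tg}(v_i^Tz)^2(v_l^Tz).$$

Then

$$\Lambda\nabla^2\psi(z)=-P(B)z. \tag{8}$$

Say that a smooth matrix field $M_0$ has a *sink* at the origin if $M_0(0)$ has a gap and the field $F_0=P(M_0)g$ satisfies $F_0(0)=0$ and $\nabla F_0(0)=-\delta P(M_0(0))$ for some $\delta>0$.

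The next lemma adapts the contraction argument of [9]. It makes no assumption on $M$ near the center of the sink.

**Lemma 3.** *Let $M_0$ have a sink at the origin. For every sufficiently small $r>0$ there is $\eta>0$ with the following property. Consider a run that starts in $\|z\|\le r$, with $\tau_j\le\eta$ and $\|G\|\le2\|g\|$. Suppose that at every point of its polygonal path in the shell $r\le\|z\|\le10r$, the pair $(M,G)$ and its first derivatives are within $\eta$ of those of $(M_0,g)$. Then the run stays in $\|z\|\le9r$.*

*Proof.* Write $P_0=P(M_0(0))$. For small $r$, and then small $\eta$, the following hold at the points in question:

- $\|\nabla F+\delta P_0\|\le\delta/8$ and $\|P(M)-P_0\|\le1/8$;
- $\|F(z)\|\le4\delta r$ if $\|z\|\le3r$.

We may also assume that $\delta\eta\le1$ and that all steps are shorter than $r$. Since $P(M)F=F$, a step taken from $2r<\|z_j\|\le9r$ satisfies

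$$\|F(z_{j+1})\|\le(1-\tfrac34\delta\tau_j)\|F(z_j)\|.$$

An excursion outside $\|z\|\le2r$ begins at a point of norm at most $3r$. Summing the last inequality bounds its subsequent length by $16r/3$, so it never reaches norm $9r$. □

By (8), the field $B+\nabla^2\psi$ has a sink. Rescaling $z$ then gives the following consequence.

**(T)** *For every $R>0$ there is a cubic polynomial $p_R$ such that Lemma 3 holds with $M_0=\nabla^2p_R$ and $r=R$.*

We will use (T) together with the identity $\nabla^2(K*p)=\nabla^2p$, which holds for every cubic polynomial $p$.

The sharp constant requires a trap of nearly minimal cost that can be entered from far away.

**Lemma 4.** *Let $0<I(x_1)<J(x_1)$, $g=\nabla f(x_1)$ and $b>I(x_1)$. There is a linear combination $\phi$ of second and third derivatives of $K$ such that:*

(i) *$\int\phi^2<2bf(x_1)$;*

(ii) *$M_0=A(x_1)+\nabla^2K*\phi$ has a sink at the origin, and its gap is bounded below on $\mathbb R^D$;*

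(iii) *every neighborhood of the origin contains a point along whose backward trajectory under $F_0=P(M_0)g$ the function $g^Tz$ tends to $-\infty$ at least linearly in time.*

*Proof.* Write $A=A(x_1)$. Let $B=A+H_*$ be a point of $\mathcal S(g)$ nearest to $A$ in the $*$-norm, and put $\rho=\|H_*\|_*$. Since $I<J$, all matrices in a neighborhood of the closed ball of radius $\rho$ about $A$ have a gap.

Let $\mathcal V\subset L^2$ be the span of the second derivatives of $K$. Take $\phi_0\in\mathcal V$ with $\int\phi_0\nabla^2K=H_*$, so that $\int\phi_0^2=\rho^2$. The field $H=\nabla^2K*\phi_0$ is even, equals $H_*$ at the origin, and vanishes at infinity. Moreover,

$$\rho^2-\|H(z)\|_*^2=\operatorname{dist}_{L^2}\big(\phi_0(\cdot-z),\mathcal V\big)^2.$$

Taking Fourier transforms shows that this is positive for $z\ne0$. Near the origin it is at least $c\|z\|^2$, because the directional derivatives of $\phi_0$ are nonzero and odd, hence orthogonal to $\mathcal V$. In particular, $F^0=P(A+H)g$ is bounded away from zero outside any neighborhood of the origin.

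The derivative $\Lambda$ at $B$ maps onto the range of $P(B)$. Minimality of $H_*$ therefore gives a Lagrange multiplier $\mu\ne0$ in that range such that $\mu^T\Lambda H'=-2\langle H_*,H'\rangle_*$ for all symmetric $H'$. Since $H(z)-H_*=O(\|z\|^2)$, near the origin we have

$$\mu^TF^0(z)=\rho^2-\|H(z)\|_*^2+O(\|z\|^4)\ge c\|z\|^2.$$

Choose a combination $\phi_1$ of third derivatives of $K$ with $\nabla^3(K*\phi_1)(0)=\nabla^3\psi$. Put $\phi=\phi_0+\delta\phi_1$, and let $F^\delta=P(A+\nabla^2K*\phi)g$. By (8), assertions (i) and (ii) hold for small $\delta>0$. Also,

$$F^\delta(z)=F^0(z)-\delta P(B)z+O(\delta\|z\|^2).$$

Thus there is $r>0$, independent of small $\delta$, such that

$$\mu^TF^\delta(z)\ge-\delta\mu^Tz\qquad\text{for }\|z\|\le r. \tag{9}$$

Let $2s$ be the infimum of $\|F^0\|$ on $\|z\|\ge r/2$. Take $\delta$ so small that $\|F^\delta\|\ge s$ there, and that $\|F^\delta\|$ is bounded below on the half-space $g^Tz\le-sr/4$.

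Start at a point close to the origin with $\mu^Tz<0$ and $|g^Tz|<sr/4$. By (9), its backward trajectory leaves the ball of radius $r$. Along the forward flow, $g^Tz$ increases at rate $\|F^\delta\|^2$. The backward trajectory therefore loses at least $sr/2$ in $g^Tz$ while crossing $r/2\le\|z\|\le r$. It then remains in the above half-space, which proves (iii). □

### A.3. Proof of Theorem 1

By passing to subsequences, assume that $N$ has a finite limit or that $N\to\infty$. Put $g=\nabla f(x)$. We bound the probability that the run visits $m$ distinct cubes, where $mh\to0$. In the region concerned, $G=g+o(1)$ on $\mathcal G$.

By a *unit excursion* from an iterate we mean the polygonal path from it to the first later iterate at distance at least one.

*Step 1: a long run gains height.* Let $Q^+$ be the closed $3$-neighborhood of $Q$. For small $s>0$, call $Q$ *slippery* if $Q^+$ contains a compact connected set $\Gamma$ of diameter at least one such that:

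- $g^Tz$ varies by at most $s$ on $\Gamma$;
- each point of $\Gamma$ is within $s$ of a point of $Q^+$ where some admissible projection $P$ of $M$ has $\|Pg\|\le s$.

We claim that if $N\to\infty$ or $d=1$, then the upper limit of the probability of being slippery tends to zero with $s$. If $N\to\infty$, this follows from $x\notin\mathcal R$, since $M\to A(x)$ on $Q^+$ in probability.

Suppose instead that $d=1$ and $N$ converges. Being slippery is a closed condition on $M\in C(Q^+)$, because Hausdorff limits of compact connected sets are connected. By Lemma 1(ii), it suffices to show that the condition with $s=0$ has probability zero for the limit field $aA(x)+\nabla^2Z$.

Put $u(z)=a\,g^TA(x)z+g^T\nabla Z(z)$, and let $\nabla'$ denote differentiation orthogonal to $g$. If $s=0$, then $g$ is an eigenvector of $M$ on $\Gamma$, so $\nabla'u=0$ there. Since $\Gamma$ lies in a hyperplane orthogonal to $g$ and has no isolated points, also $\det\nabla'^2u=0$ on $\Gamma$.

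At a fixed point, $\nabla'u$ and $\nabla'^2u$ are nondegenerate Gaussian variables, and they are independent by parity. The probability that both $\nabla'u$ and $\det\nabla'^2u$ are $O(t)$ is therefore $o(t^{D-1})$ as $t\to0$. Restrict to the event that these two functions have a given Lipschitz bound near $Q^+$. The expected number of cells of a grid of mesh $t$ that contain a common zero in $Q^+$ is then $o(1/t)$. But $\Gamma$ meets at least $c/t$ cells. Markov's inequality proves the claim.

Fix $s$ so small that the bound in Lemma 2, with $\beta=1/2$, is at most $e^{-m}$. A unit excursion from a cube that is not slippery gains height at least $s^2/10$. Otherwise, by (5), its steps with $\|F\|>s/2$ would have total length less than $s/2$, and the excursion itself could serve as $\Gamma$.

Outside the exceptional event of Lemma 2, the first $m$ visited cubes include $cm$ that are not slippery and are at mutual distance at least four. Their unit excursions are disjoint in time, and all but possibly the last are completed. For large $m$ the run thus gains height at least $cm$ while visiting these cubes. If $\epsilon>0$, this conclusion holds directly, because by (5) every unit excursion gains at least $\epsilon/2$.

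*Step 2: many layers are crossed within a bounded distance.* Let $\ell=2\|g\|(3+\sqrt D)$. Cut the run at its first passages through the heights $\theta(0)+i\ell$, $i=1,2,\dots$.

By Step 1, at least $cm$ pieces are completed while the first $m$ cubes are visited. Each cube meets a bounded number of pieces. Hence at least half of the pieces have diameter at most $R_0$, where $R_0$ does not depend on $m$ or $n$. Call a piece *short* if its diameter is at most $R_0$.

*Step 3: each short piece gives a chance of capture.* Put $R=R_0+3+\sqrt D$ and $\phi(z)=p_R(z)-\frac a2z^TA(x)z$. As the run proceeds, inspect the cubes within distance one of each iterate.

At the endpoint $z_*$ of a short piece perform a trial, provided that the height has risen by at least $50R\|g\|$ since any previous trial. In the trial, inspect all previously uninspected cubes within distance $10R+1$ of $z_*$. The trial succeeds if they all match $\phi(\cdot-z_*)$, for a small fixed $\eta$. By Lemma 1, its conditional probability of success is at least $e^{-C_1\bar N}$, where $C_1$ does not depend on $m$.

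Suppose that the trial succeeds and $\mathcal G$ holds. Let $z$ be a later point of the path with $R\le\|z-z_*\|\le10R$. Every iterate before $z_*$ either lies within $R_0$ of $z_*$ or has height at most $\theta(z_*)-\ell$. In both cases its distance from $z$ exceeds $2+\sqrt D$. The spacing of the trials also keeps the cubes inspected in earlier trials away from $z$.

Thus every cube that influences $z$ was inspected in the present trial and matches $\phi(\cdot-z_*)$. By (6), (7) and (T), the run stays within $9R$ of $z_*$, and no further trial occurs.

By Step 2, a run that visits $m$ cubes must fail at least $cm$ trials. The probability that it visits $m$ cubes is therefore at most

$$o(1)+e^{-m}+\exp\big(-cm\,e^{-C_1\bar N}\big).$$

If $N$ converges, let $n\to\infty$ and then $m\to\infty$. If $N\to\infty$, take $m=\lceil e^{2C_1N}\rceil$, which satisfies $mh\to0$ because $N=o(\log n)$. A run that visits fewer than $m$ cubes has displacement $O(mh)$ in the original coordinates. □

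### A.4. Proof of Theorem 2

Here $a=1$ for large $n$. Take $t_2$ slightly larger than $t_*$. The population field does not vanish on $\gamma([0,t_2])$, and $f$ increases strictly along it.

For $y$ near this arc, let $\Phi(y)$ be the point where the population trajectory through $y$ meets $\{f=f(x)\}$. Then $\Phi$ is $C^1$ and constant on trajectories, and $(\Phi,f)$ are coordinates on a tube around the arc. We follow the run until it leaves this tube.

*Step 1: the run follows the arc.* Fix $R\ge1$ and small $\eta,\beta>0$. Mark a cube if some cube within distance $R$ of it is not quiet. By Lemmas 1(i) and 2, with probability tending to one the marked fraction of every connected set of cubes containing the origin is at most $\beta$.

In an unmarked cube, $F$ is within $C\eta+o(1)$ of the population field, so it is bounded away from zero. By (5), the steps taken from unmarked cubes have total length at most $C/h$ in the $z$-coordinates.

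Let $m$ be the number of visited cubes. At most $C\beta m$ of them lie within distance two of a marked visited cube. Unit excursions from the others use only unmarked cubes. Selecting separated cubes as in A.3 gives $m\le C\beta m+C/h$, and hence

$$m\le C/h. \tag{10}$$

The constants here do not depend on $R$, or on small $\eta$ and $\beta$.

Each coordinate of $\Phi$ maps the path onto an interval. The images of the steps from unmarked cubes have total length at most $C\eta+o(1)$. The images of the steps from marked cubes are covered by $\beta m$ intervals of length $Ch$. Thus $\Phi$ varies by at most $C(\eta+\beta)+o(1)$.

Since $\eta$ and $\beta$ are arbitrary, $\sup_j\|\Phi(y_j)-x\|\to0$ in probability, up to the exit from the tube. As $f(y_j)$ is nondecreasing up to $o(1)$, it remains to identify its final level.

*Step 2: the run does not halt early.* Suppose that $t_*>0$, and fix $t_0<t_*$. Choose $b>1/\kappa$ smaller than the minimum of $I$ on a compact neighborhood of $\gamma([0,t_0])$. Call a cube *dangerous* if the event in Lemma 1(iv) occurs. This has probability at most $h^{\kappa b-o(1)}=o(h)$, and it depends only on the data within distance one of the cube.

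Let $\mathcal E_Q$ be the event that some iterate comes within distance two of $Q$ before the earlier iterates have visited more than $C/h$ cubes, with $C$ as in (10). This event depends only on the data at distance greater than one from $Q$. It is therefore independent of whether $Q$ is dangerous.

At most $C'/h$ of the events $\mathcal E_Q$ occur. So the expected number of dangerous cubes for which $\mathcal E_Q$ occurs is $o(1)$, and with probability tending to one the run visits no dangerous cube.

Near $\gamma([0,t_0])$, compactness and (6) bound $\|F\|$ away from zero outside the dangerous cubes. By (5), the run reaches the level $f(\gamma(t_0))$.

*Step 3: the run does not go further.* Choose $x_1=\gamma(t_1)$, with $t_1\ge t_*$ arbitrarily close to $t_*$, such that $I(x_1)<\min(J(x_1),1/\kappa)$. Apply Lemma 4 with $I(x_1)<b<1/\kappa$.

Take a trajectory as in Lemma 4(iii) that ends in the interior of the inner ball of Lemma 3. Translate $\phi$ and $M_0$ so that this trajectory passes through the origin and the support of $\phi$ lies in $\{g^Tz\ge(3+\sqrt D)\|g\|\}$.

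By (6), Gronwall's inequality on a bounded time interval, and Lemma 3, there are $R$, $\eta$ and a neighborhood $V$ of $x_1$ with the following property on $\mathcal G$, for large $n$. If an iterate $z_*$ has $x+hz_*\in V$, and every cube within distance $R$ of it matches $\phi(\cdot-z_*)$, then the run stays within distance $R$ of $z_*$ forever. We shrink $V$ as needed below.

Suppose that the run passes the level $f(x_1)+\delta$, for a small fixed $\delta>0$. By Step 1, it makes at least $c/h$ first passages in $V$ through heights spaced $10(R+\sqrt D)\|g\|$ apart.

Inspect cubes as in A.3. At such a passage $z_*$, perform a trial if all inspected cubes within distance $R$ are quiet. By (10), with $\beta$ small, at least $c'/h$ trials take place. A trial succeeds if the uninspected cubes within distance $R$ match $\phi(\cdot-z_*)$.

Because the height is monotone, the previously inspected cubes do not meet the support of $\phi(\cdot-z_*)$. Being quiet, they match it too. A success therefore captures the run.

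By Lemma 1(iii), the conditional probability of success is at least $h^{\kappa b+o(1)}$. Since $\kappa b<1$, the probability of $c'/h-1$ consecutive failures tends to zero. Letting $\delta\downarrow0$ and $t_0,t_1\to t_*$ completes the proof. □

### A.5. Proof of Theorem 3

(i) Pass to a subsequence along which $N$ converges. The limit field in Lemma 1(ii) has $K*\phi$ in its support for every $\phi\in L^2$. Take $\phi=p_{1/10}-\frac a2z^TA(x)z$, cut off outside a large ball. Then, with probability bounded away from zero, $M$ is as close as we wish to $\nabla^2p_{1/10}$ in $C^1$ on the unit ball. The assertion follows from (T).

(ii) Choose $I(x)<b<b'$ with $\kappa b'<1$ and $Db'<J(x)$. Put $T=e^{b'N}$, so that $hT\to0$. By Lemma 1(i), Lemma 1(iv) and union bounds, the following hold with probability tending to one:

- the gap of $M$ is bounded below on $\|z\|\le T$;
- $\|Z_Q\|_Q\le C(1+\|z_Q\|/T)$ for every cube.

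We work on this event and on $\mathcal G$. By (7), for $\|z\|\le T$ the cubes with centers at distance at least $u$ from $z$ contribute at most $Ce^{-u^2/6}$ to $Z$ and its first three derivatives at $z$.

Write $g=\nabla f(x)$ and $\nu=g/\|g\|$, and call $\nu^Tz$ the *level* of $z$. The iteration has the form $z_{j+1}=z_j+hV(z_j)$, where $V$ is bounded and Lipschitz on $\|z\|\le T$, uniformly in $n$. Until the run stops we have $\|F\|\ge\epsilon$, and so $\nu^TV\ge c$. The run therefore stays in a fixed cone, and in $\|z\|\le T/2$ up to level $cT$.

*Predicting the run.* Fix a large $\ell$. Let $\mathcal F_t$ be generated by the cubes whose centers have level at most $t$. Run the iteration from the origin without a stopping rule, using the estimate $E(\hat f\mid\mathcal F_{t+\ell})$. Let $\tilde z_t$ be its first iterate of level at least $t$. If this iterate does not exist or lies outside $\|z\|\le T$, put $\tilde z_t=t\nu$. Thus $\tilde z_t$ is $\mathcal F_{t+\ell}$-measurable.

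At level $t+1-u$, where $u\ge0$, the fields driving the two runs differ by at most $Ce^{-(\ell-1+u)^2/6}+O(e^{-c/h^2})$. Suppose that the true run reaches level $t+\frac12\le cT$. By the discrete Gronwall inequality, up to that time the two runs differ by at most

$$C\int_0^\infty e^{Cu}e^{-(\ell-1+u)^2/6}\,du+O\big(e^{CT-c/h^2}\big)\le Ce^{-c\ell^2}+o(1). \tag{11}$$

In particular, the true run has an iterate this close to $\tilde z_t$.

*The trials.* Take $\phi$ from Lemma 4 with $x_1=x$, and a trajectory from Lemma 4(iii) that ends near the origin at a point where $\|F_0\|<\epsilon/2$. Let $\zeta$ be its point of level $-2\ell$. Let $R$ be a large constant multiple of $\ell$.

For $t=4\ell,8\ell,\dots$, declare trial $t$ a success if both of the following hold:

- all cubes with center level in $(t-\ell,t+\ell]$ and within $2R$ of $\tilde z_{t-2\ell}$ are quiet;
- all cubes with center level in $(t+\ell,t+3\ell]$ and within $R$ of $\tilde z_t$ match $\phi(\cdot-\tilde z_t+\zeta)$.

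In each condition, the cubes are selected using only data of lower level. The trial is $\mathcal F_{t+3\ell}$-measurable. By Lemma 1(i) and (iii), its conditional probability of success given $\mathcal F_{t-\ell}$ is at least $e^{-bN}$ for large $n$.

Suppose that trial $t$ succeeds and the run reaches level $t+3\ell$. Translate the model trajectory so that $\zeta$ moves to $\tilde z_t$. Within distance one of the translated trajectory from that point on, $M$ differs from the translated model by at most $Ce^{-c\ell^2}+C\eta+o(1)$. Indeed, the cubes not covered by the trial are at distance at least $\ell-C$, and the omitted part of $\phi$ is $O(e^{-c\ell^2})$.

The model trajectory from $\zeta$ takes time $O(\ell)$. Gronwall's inequality therefore multiplies this error and (11) by at most $e^{C\ell}$. Choose $\ell$ large and then $\eta$ small. The run then reaches a point where $\|F\|<\epsilon$ before level $t+3\ell$, and stops. This is a contradiction.

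Thus a run that reaches level $cT$ fails a number of trials of order $T$. The probability of this is at most $\exp(-ce^{(b'-b)N})\to0$. With probability tending to one, the displacement is therefore at most $hT$. □

### A.6. Proofs of the corollaries

*Proof of Corollary 1.* Condition on $X_1=x\notin\mathcal R$. This one point contributes $o(1)$ to (6), so the proof of Theorem 1 applies unchanged. For deterministic $h$, dominated convergence in $x$ shows that the expected fraction of points moved by more than $\delta$ tends to zero.

For a normal reference rule, $h$ is a function of $S_n=\sum_i(X_i,X_iX_i^T)$. We use Prokhorov's theorem [16]: the central limit theorem holds in total variation if the summands have finite variance and some finite sum of them has a density. Here a sum of $D+1$ summands has a density.

Hence, given the data in $U$, the law of $n^{-1/2}(S_n-ES_n)$ is asymptotically, in total variation, a fixed nondegenerate Gaussian law shifted by an $O_P(1)$ function of those data. The joint law of $S_n$ and the data in $U$ is therefore contiguous to a law under which they are independent.

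For small $\delta$, whether the run from $x$ ever moves by more than $\delta$ depends only on $h$ and the data in $U$. Under the independent law, Theorem 1 applies conditionally on $h$. Contiguity and dominated convergence finish the proof. □

*Proof of Corollary 2.* If $N/\log n\to\infty$, then $(\nabla\hat f,\hat A)\to(\nabla f,A)$ uniformly on $U_0$, by (4). By compactness, on $\mathcal G$ and for large $n$, the projected gradient is bounded away from zero at points of $U_0$ whose distance from $\mathcal R$ is at least $\delta$. The run terminates by (5), so the algorithm is consistent.

Otherwise, take a subsequence along which $N/\log(1/h)\to\kappa<\infty$, and along which $N$ is bounded or tends to infinity. Near a nondegenerate point there is $x\notin\mathcal R$ with $\kappa I(x)<1$ and $D\,I(x)<J(x)$. Now apply:

- Theorem 3(i), if $N$ is bounded;
- Theorem 3(ii), if $N\to\infty$ and $K$ is Gaussian;
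- Theorem 1, if $N\to\infty$, $K$ is compact and $\kappa=0$;
- Theorem 2 with $t_*=0$, if $K$ is compact and $\kappa>0$.

In each case, for every $\epsilon>0$, the run stays within $o(1)$ of $x$ with probability bounded away from zero. Since $\mathcal R$ is closed, the algorithm is not consistent. □

## References

[1] T. Hastie, W. Stuetzle, Principal curves, Journal of the American Statistical Association 84 (1989) 502–516.

[2] B. Kégl, A. Krzyżak, T. Linder, K. Zeger, Learning and design of principal curves, IEEE Trans. on Pattern Analysis and Machine Intelligence 22 (2000) 281–297.

[3] U. Ozertem, D. Erdogmus, Locally defined principal curves and surfaces, Journal of Machine Learning Research 12 (2011) 1249–1286.

[4] D. Comaniciu, P. Meer, Mean shift: A robust approach toward feature space analysis, IEEE Trans. on Pattern Analysis and Machine Intelligence 24 (2002) 603–619.

[5] Y. Aliyari Ghassabeh, T. Linder, G. Takahara, On some convergence properties of the subspace constrained mean shift, Pattern Recognition 46 (2013) 3140–3147.

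[6] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman, Nonparametric ridge estimation, The Annals of Statistics 42 (2014) 1511–1545.

[7] Y. Zhang, Y.-C. Chen, Linear convergence of the subspace constrained mean shift algorithm: From Euclidean to directional data, Information and Inference 12 (2023) 210–311.

[8] W. Qiao, W. Polonik, Algorithms for ridge estimation with convergence guarantees, Journal of Machine Learning Research 26(227) (2025) 1–50.

[9] W. Qiao, Stable density ridges: Consistency and convergence of subspace constrained mean shift, arXiv:2608.05112, 2026.

[10] B. W. Silverman, Density Estimation for Statistics and Data Analysis, Chapman and Hall, 1986.

[11] Y.-C. Chen, S. Ho, P. E. Freeman, C. R. Genovese, L. Wasserman, Cosmic web reconstruction through density ridges: Method and algorithm, Monthly Notices of the Royal Astronomical Society 454 (2015) 1140–1156.

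[12] J. E. Chacón, T. Duong, M. P. Wand, Asymptotics for general multivariate kernel density derivative estimators, Statistica Sinica 21 (2011) 807–840.

[13] E. Mammen, J. S. Marron, N. I. Fisher, Some asymptotics for multimodality tests based on kernel density estimates, Probability Theory and Related Fields 91 (1992) 115–132.

[14] I. F. Pinelis, A. I. Sakhanenko, Remarks on inequalities for large deviation probabilities, Theory of Probability and Its Applications 30 (1986) 143–148.

[15] G. Grimmett, Percolation, second edition, Springer-Verlag, 1999.

[16] V. Bally, L. Caramellino, Asymptotic development for the CLT in total variation distance, Bernoulli 22 (2016) 2442–2485.
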